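\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Asymptotic normality of asymmetric $L_q$-norm estimators in a high-dimensional model with deterministic design:\\ a fourth moment criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

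\begin{abstract}
We study regression by asymmetric $L_q$-norm, $q>1$, when the design is deterministic, the errors may be asymmetric and the number $r$ of coefficients is proportional to the sample size $n$. The hat matrix of any design satisfies $n^{-1}\sum_{i,j}H_{ij}^4\ge (r/n)^4$. We prove that a design with an intercept yields the same limit laws as Gaussian covariates, for all these losses and all error distributions with a finite $q$th moment, if and only if this inequality is asymptotically an equality. No randomness of the design and no rate of decay of the entries of $H$ is needed. For such designs, all but a vanishing fraction of the coefficient estimators are asymptotically normal, under the conditions used for least squares and one further condition when $q<2$. Their variance is explicit and differs in general from the fixed-dimensional one. The oracle properties of an adaptive group LASSO $L_q$-estimator follow when the number of relevant coefficients is proportional to $n$.
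\end{abstract}

\section{Introduction}

In many regression problems the explanatory variables are set by the experimenter, their number is a sizeable fraction of the sample size, and the errors are skewed. Skewness is often handled by the expectile loss of \citet{NP} or by the asymmetric $L_q$ loss of \citet{Chen}. Variable selection with these losses was studied by \citet{Ciu} and \citet{Hu}. For grouped variables, \citet{AC} consider a deterministic design and allow the number $r$ of coefficients to be of the order of $n$. Their last theorem states asymptotic normality in this regime, with the same variance as in fixed dimension. This raises a question that comes before any selection. What is the limit distribution of the estimator for a given deterministic design, when $r/n\to\kappa\in(0,1)$?

Let us recall what is known. The results of \citet{Huber}, \citet{Portnoy} and \citet{Mammen} need $r/n\to0$. For $r/n\to\kappa$ and Gaussian covariates, M-estimators are described by a system of scalar equations, found by \citet{EK13} and proved by \citet{DM}, \citet{EK18} and \citet{TAH}. The system remains valid for designs with independent entries \citep{EK18,HS}. Normality of most coordinates is obtained by \citet{BSZ}, and recent developments include \citet{Louart} and \citet{ZVZ}. All these works use the randomness of the covariates.

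For a fixed design, \citet{LBE} prove normality of the coordinates after centering and scaling by their unknown mean and standard deviation. Their loss is smooth and strongly convex, their conditions involve the leave-one-predictor-out residuals of the estimator, and they leave the determination of the variance open. In signal processing, \citet{DLS}, \citet{DSL} and \citet{WZF} obtain universality for structured matrices. They assume random signs, or random signs and permutations, together with off-diagonal entries of order $n^{-1/2+o(1)}$. Random signs can be absorbed into a symmetric problem, but not into one with asymmetric errors or an asymmetric loss. \citet{GJKP} treat polynomial iterations on certain deterministic matrices, such as variants of the Walsh--Hadamard matrix, whose entries are again of this order.

The present paper determines all the deterministic designs with an intercept for which the Gaussian limit laws hold. If $H$ is the hat matrix, the condition is
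\[
\frac1n\sum_{i,j=1}^nH_{ij}^4\longrightarrow\kappa^4 ,
\]
and $\kappa^4$ is the smallest possible limit. The condition is sufficient for every asymmetric $L_q$ loss and every error distribution with a finite $q$th moment. It is already necessary for least squares with exponential errors. It involves the design alone, and the off-diagonal entries of $H$ may tend to zero arbitrarily slowly. Under this condition we obtain the asymptotic variance of the coefficient estimators, and we show that the fixed-dimensional formula has to be corrected.

The main step is Lemma \ref{L:flat}. It states that a product of deterministic matrices with small entries, separated by centered random diagonal matrices, again has small entries. For independent diagonal entries, statements of this kind belong to free probability \citep{AF,DLS}. Here the diagonals are arbitrary Lipschitz functions of a Gaussian vector, and they may be built from the deterministic matrices themselves. Thus the randomness of the errors can replace that of the design.

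Section \ref{S:model} gives the model and the notations. Section \ref{S:main} contains the limit theorem, its converse and the asymptotic normality. Section \ref{S:lasso} deals with the selection of groups. All proofs are in Section \ref{S:proofs}.

\section{Model and notations}
\label{S:model}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm and $A\circ B$ for the entrywise product. For $x,y\in\R^n$ we use the normalized quantities
\[
|x|_s=\Big(\frac1n\sum_{i=1}^n|x_i|^s\Big)^{1/s},\qquad \langle x,y\rangle=\frac1n\sum_{i=1}^nx_iy_i .
\]
Functions of real variables act on vectors coordinate by coordinate. The vector of ones is $\one$, the standard normal distribution function is $\Phi$, and $\mathcal W_q$ is the Wasserstein distance of order $q$. The letters $c,C$ denote positive constants which do not depend on $n$. Limits are taken as $n\to\infty$.

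The model is
\begin{equation}
\label{model}
Y=X\beta^0+\eps^{(n)},\qquad \eps^{(n)}=(\eps_1,\dots,\eps_n)^\top ,
\end{equation}
where $X$ is a deterministic $n\times r$ matrix of rank $r$. Both $X$ and $\beta^0$ depend on $n$. We denote by $V$ the column space of $X$ and we put
\[
H=X(X^\top X)^{-1}X^\top,\qquad \Upsilon_n=n^{-1}X^\top X .
\]
For fixed $\tau\in(0,1)$ and $q>1$, let
\[
\rho(x)=|\tau-1_{x<0}|\,|x|^q,\qquad \psi=\rho',\qquad q'=q/(q-1).
\]
The value $q=2$ gives the expectile loss. The $L_q$-quantile estimator and the error of its fitted values are
\[
\widetilde\beta_n=\argmin_{\beta\in\R^r}\sum_{i=1}^n\rho\big(Y_i-(X\beta)_i\big),\qquad \widetilde m=X(\widetilde\beta_n-\beta^0).
\]
For $b>0$, the map $x\mapsto x+b\psi(x)$ is an increasing bijection of $\R$. We define $\Psi_b$ by
\[
\Psi_b\big(x+b\psi(x)\big)=b\psi(x).
\]
The function $\Psi_b$ is 1-Lipschitz and $0<\Psi_b'<1$ outside the origin. Moreover, $|\Psi_b(x)|\le\min(|x|,bq|x|^{q-1})$.

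\section{$L_q$-quantile estimator}
\label{S:main}

In this section we first find the limit law of the fitted values, and then that of the coefficients. For the errors we only suppose:
\begin{description}
\item[(A1)] The $\eps_i$ are independent copies of a non-constant random variable $\eps$, whose law does not depend on $n$, and $\E|\eps|^q<\infty$.
\end{description}
The assumptions on the design are:
\begin{description}
\item[(A2)] The first column of $X$ is $\one$, and $r/n\to\kappa\in(0,1)$.
\item[(A3)] $n^{-1}\sum_{i,j}H_{ij}^4\to\kappa^4$.
\end{description}
The errors need not be symmetric, centered or absolutely continuous. We have $\tr H=r$ and, for $x\in[0,1]$,
\[
x^4-\kappa^4-4\kappa^3(x-\kappa)=(x-\kappa)^2(x^2+2\kappa x+3\kappa^2).
\]
Hence, under (A2), assumption (A3) is equivalent to
\begin{equation}
\label{A3bis}
\frac1n\sum_{i,j}(H-\kappa I)_{ij}^4\to0 .
\end{equation}
In words, most leverages are close to $\kappa$, and most observations are not strongly tied to any single other one. Here are some examples.
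\begin{itemize}
\item Let $n\equiv1\pmod 4$ be prime. Take the constant column and the columns $\sqrt2\cos(2\pi ki/n)$ and $\sqrt2\sin(2\pi ki/n)$, for the quadratic residues $0<k<n/2$. By the value of the Gauss sum, $H_{ij}=(1\pm\sqrt n)/(2n)$ for $i\ne j$, while $H_{ii}=(n+1)/(2n)$. So (A3) holds with $\kappa=1/2$.
\item Take any $n\times n$ matrix $U$ with bounded entries, first column $\one$ and $U^\top U=nI$, for instance a saturated two-level factorial design. Keep the first column, and keep each other column independently with probability $\kappa$. Then $\E(H-\kappa I)_{ij}^4=O(n^{-2})$. So (A3) holds for the great majority of these submodels. It also holds in probability for Gaussian covariates.
\item The quantity in (A3) is multiplicative under Kronecker products. Crossing two designs which satisfy (A2) and (A3) therefore gives a third one. Its off-diagonal entries decay arbitrarily slowly if one factor is much smaller than the other.
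\end{itemize}
On the other hand, (A3) fails for a one-way layout with cells of a fixed size.

\subsection{Limit law of the fitted values}

Let $Z\sim\mathcal N(0,1)$ be independent of $\eps$. The limit is described by three real numbers.

\begin{lemma}
\label{L:system}
Under (A1), for every $\kappa\in(0,1)$ there is a unique $(a,b,\sigma)\in\R\times(0,\infty)^2$ such that, with $S=\eps-a+\sigma Z$,
\begin{equation}
\label{system}
\E\Psi_b(S)=0,\qquad \E\Psi_b'(S)=\kappa,\qquad \E\Psi_b(S)^2=\kappa\sigma^2 .
\end{equation}
\end{lemma}

The last two equations are those of \citet{EK13}, and the first accounts for the intercept. We put
\[
M=a-\sigma Z+\Psi_b(S),\qquad \nu^2=\frac{1-\kappa}{\kappa}\,\sigma^2 .
\]
Then $\E M=a$ and $\Var M=\kappa\nu^2$. The following theorem is the main result.

\begin{theorem}
\label{T:law}
Under (A1)--(A3),
\begin{equation}
\label{law}
\mathcal W_q\Big(\frac1n\sum_{i=1}^n\delta_{(\eps_i,\widetilde m_i)},\ \mathrm{Law}(\eps,M)\Big)\overset{\PP}{\longrightarrow}0 .
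\end{equation}
\end{theorem}

The limit depends on the design only through $\kappa$. The next theorem shows that (A3) cannot be weakened.

\begin{theorem}
\label{T:converse}
Under (A2), relation (\ref{law}) holds for all $\tau$, all $q>1$ and all errors satisfying (A1) if and only if (A3) holds. More precisely, (A3) follows from (\ref{law}) in the single case where $\tau=1/2$, $q=2$ and $\eps+1$ is standard exponential.
\end{theorem}

\subsection{Asymptotic normality}

To pass from the fitted values to the coefficients, we add:
\begin{description}
\item[(A4)] The eigenvalues of $\Upsilon_n$ lie in a fixed interval $[c_0,C_0]\subset(0,\infty)$.
\item[(A5)] $|v|_2\le C|v|_q$ for all $v\in V$.
\end{description}
Assumption (A4) is standard. Assumption (A5) is always true when $q\ge2$, and in particular for expectiles. For $q<2$ it excludes nearly sparse vectors from $V$. For Gaussian covariates it holds with probability tending to one, by the escape theorem of \citet{Gordon}.

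For a non-zero $u\in\R^r$, define
\[
v(u)=\frac{X\Upsilon_n^{-1}u}{(n\,u^\top\Upsilon_n^{-1}u)^{1/2}},\qquad
T_n(u)=\frac{n^{1/2}\,u^\top(\widetilde\beta_n-\beta^0)}{(u^\top\Upsilon_n^{-1}u)^{1/2}}=v(u)^\top\widetilde m .
\]
The unit vector $v(u)$ contains the least squares weights of the contrast $u$. The condition $\|v(u)\|_\infty\to0$ is the classical one for the normality of its least squares estimator \citep{Huber}.

\begin{theorem}
\label{T:clt}
Suppose (A1)--(A5).

\noindent (i) Let $u_1,\dots,u_J\in\R^r$ be deterministic orthonormal vectors, depending on $n$, with first coordinate zero and $\sum_{j\le J}\|v(u_j)\|_\infty^2=o(n)$. Then
\[
\frac1n\sum_{j=1}^J\ \sup_{x\in\R}\big|\PP[T_n(u_j)\le\nu x]-\Phi(x)\big|\longrightarrow0 .
\]
(ii) We have $|\widetilde m|_2^2\to a^2+\kappa\nu^2$ in probability. The largest absolute error of $\widetilde\beta_n$ on a coefficient other than the intercept tends to zero in probability.
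\end{theorem}

For example, if $\Upsilon_n=I$ and the entries of $X$ are bounded, then (i) applies to the $r-1$ slopes. Uniformly outside a set of $o(n)$ slopes, $n^{1/2}$ times the estimation error is then asymptotically $\mathcal N(0,\nu^2)$.

\begin{remark}
\label{R:var}
In fixed dimension, when $\E\psi(\eps)=0$, the variance is $\E\psi(\eps)^2/(\E\psi'(\eps))^2$. This is the value stated for $r$ of order $n$ in \citet[Theorem 4.5(ii)]{AC}. It is not correct in general when the number of relevant coefficients is proportional to $n$.

To see this, we use an argument of \citet{DM}. Let $\eps$ have density proportional to $e^{-\rho}$, with $(\tau,q)\ne(1/2,2)$. The classical variance is then $1/\mathcal I(\eps)$, where $\mathcal I$ is the Fisher information for location. Integration by parts and the Cauchy--Schwarz inequality in (\ref{system}) give $\kappa^2\le\kappa\sigma^2\mathcal I(S)$. Since $\eps$ is not Gaussian, the inequality of \citet{Stam} is strict: $1/\mathcal I(S)>1/\mathcal I(\eps)+\sigma^2$. Hence $\nu^2>1/\mathcal I(\eps)$.
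\end{remark}

\begin{remark}
Exceptional contrasts cannot be excluded in Theorem \ref{T:clt}. Take $q\ge2$ and append two samples of size $\lfloor\sqrt n\rfloor$, each with its own location parameter. Assumption (A3) is unaffected, but the difference of the two locations has the classical variance.

If a symmetry of the design permutes the contrasts, there is no exception. In the quadratic residue design, multiplication of the index $i$ by a residue shows that all cosine coefficients have the same error distribution, and so do all sine coefficients. For $q\ge2$, every slope of this design is therefore asymptotically normal with variance $\nu^2/n$.
\end{remark}

\begin{remark}
The variance can be estimated from the residuals $\widetilde\eps_i=\eps_i-\widetilde m_i$, as is known for Gaussian covariates \citep{BK25}. Put $h_s=s\psi'/(1+s\psi')$ outside the origin and $h_s(0)=0$, and let
\[
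\widehat b=\inf\Big\{s>0:\sum_ih_s(\widetilde\eps_i)\ge r\Big\},\qquad
\widehat\nu^2=\frac{n-r}{r^2}\,\widehat b^{\,2}\sum_i\psi(\widetilde\eps_i)^2 .
\]
By Theorem \ref{T:law}, the empirical law of the residuals converges in $\mathcal W_q$ to that of $R=\eps-M$, which has no atom. The function $s\mapsto\E h_s(R)$ is strictly increasing and equals $\kappa$ at $b$, so $\widehat b\to b$. Also $b^2\E\psi(R)^2=\kappa\sigma^2$. For $q\le2$ we have $\psi(x)^2\le C(1+|x|^q)$, and thus $\widehat\nu^2\to\nu^2$ in probability.
\end{remark}

\begin{remark}
The proofs of Theorems \ref{T:law} and \ref{T:clt} use only that $\psi$ is continuous, $\psi(0)=0$, and $\psi'$ is continuous outside the origin with $c|x|^{q-2}\le\psi'(x)\le C|x|^{q-2}$. With $q=2$, they therefore cover every fixed smooth, strongly convex loss of the type considered by \citet{LBE}. The quantile loss $q=1$ is not covered.
\end{remark}

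\section{Adaptive group LASSO $L_q$-estimator}
\label{S:lasso}

We now split $\beta=(\beta_1,\dots,\beta_p)$ into $p$ groups. The first group is the intercept, which is not penalized. Let $\cA=\{1\}\cup\{j\ge2:\beta_j^0\ne0\}$, and let $X_\cA$ be the corresponding submatrix of $X$. For $\gamma>0$, consider
\[
\widehat\beta_n=\argmin_{\beta\in\R^r}\Big\{\frac1n\sum_{i=1}^n\rho\big(Y_i-(X\beta)_i\big)+\lambda_n\sum_{j=2}^p\widehat\omega_j\|\beta_j\|\Big\},
\qquad \widehat\omega_j=\|\beta_j^{LS}\|^{-\gamma},
\]
and $\widehat\cA_n=\{1\}\cup\{j\ge2:\widehat\beta_{n;j}\ne0\}$. This is the criterion of \citet{AC}, with weights computed from the least squares estimator $\beta^{LS}$. With this choice the full design may have any number $r\le n$ of columns, and it need not satisfy (A3). We suppose:
\begin{description}
\item[(A6)] The entries of $X$ and the group sizes are bounded, $\E|\eps|^{2q}<\infty$, and $\|\beta_j^0\|\ge K$ for all $j\in\cA\setminus\{1\}$ and some constant $K>0$.
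\end{description}
The tuning parameter satisfies
\begin{equation}
\label{tuning}
n^{1/2}\lambda_n\to0,\qquad n^{\gamma(q-1)/(2q)}\lambda_n\to\infty ,
\end{equation}
which is possible as soon as $\gamma>q'$.

\begin{theorem}
\label{T:oracle}
Suppose (A1), (A4), (A6) and (\ref{tuning}), and suppose that $X_\cA$ satisfies (A2), (A3) and (A5). Then:

\noindent (i) $\PP[\widehat\cA_n=\cA]\to1$.

\noindent (ii) The conclusions of Theorems \ref{T:law} and \ref{T:clt} hold with $X_\cA$ in place of $X$ and $\widehat\beta_{n;\cA}$ in place of $\widetilde\beta_n$.
\end{theorem}

Here $\kappa$ is the limit of the number of relevant coefficients divided by $n$. The irrelevant groups do not affect the variance.

\section{Proofs}
\label{S:proofs}

\subsection{Auxiliary results}

Let $g,g'$ be independent standard Gaussian vectors of the same dimension, and put $g_\theta=\theta g+(1-\theta^2)^{1/2}g'$ for $\theta\in[0,1]$. We use two classical facts. For Lipschitz functions $\varphi,\chi$ and $k\ge1$,
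\begin{align}
\Cov\big(\varphi(g),\chi(g)\big)&=\int_0^1\E\big[\nabla\varphi(g)^\top\nabla\chi(g_\theta)\big]\,d\theta, \label{cov}\\
\E|\varphi(g)-\E\varphi(g)|^k&\le C_k\,\E\|\nabla\varphi(g)\|^k, \label{poinc}
\end{align}
where $C_k$ does not depend on the dimension; see \citet{Chat} and \citet{Pisier}. The first lemma is a form of the normal approximation method of \citet{Chat}.

\begin{lemma}
\label{L:stein}
Let $\varphi$ be Lipschitz and let $\eta$ be a bounded measurable function on $[0,1]$. Put $\bar\eta=\int_0^1\eta$ and
\[
\Delta=\int_0^1\E\big|\nabla\varphi(g)^\top\nabla\varphi(g_\theta)-\eta(\theta)\big|\,d\theta .
\]
Then $|\Var\varphi(g)-\bar\eta|\le\Delta$. If $\bar\eta\ge0$, the characteristic function $\phi$ of $\varphi(g)-\E\varphi(g)$ satisfies $|\phi(s)-e^{-\bar\eta s^2/2}|\le s^2\Delta/2$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{cov}). Applying (\ref{cov}) to $e^{\mathrm is(\varphi-\E\varphi)}$ and $\varphi$ gives $|\phi'(s)+\bar\eta s\phi(s)|\le|s|\Delta$. It remains to integrate the derivative of $\phi(s)e^{\bar\eta s^2/2}$.
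\end{proof}

A sequence of $n\times n$ matrices $W$, random or not, is called \emph{bounded} if $\|W\|\le C$ almost surely. It is called \emph{flat} if moreover $\sum_{i,j}\E W_{ij}^4=o(n)$. Thus (\ref{A3bis}) says that $H-\kappa I$ is flat.

Flat matrices form a vector space. It is stable under transposition and under multiplication by bounded diagonal matrices, and it contains every bounded matrix with $\E\|W\|_F^2=o(n)$. A bounded matrix $B$ satisfies $\sum_{i,j}B_{ij}^4\le Cn$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}
\label{had}
\E\|W\circ B\|_F^2=o(n)\qquad\text{if $W$ is flat and $B$ is bounded.}
\end{equation}
Taking $B=I$ shows that $n^{-1}\sum_i\E|W_{ii}|\to0$ for a flat $W$.

\begin{lemma}
\label{L:flat}
Let $k$ be fixed and let $A_0,\dots,A_k$ be deterministic flat matrices. For $1\le l\le k$, let $D_l=\diag(d_l(g))$, where $d_l$ takes values in $[-C,C]^n$, is $C$-Lipschitz for the Euclidean norms, and satisfies $|\E d_l(g)|_2\to0$. Then $W=A_0D_1A_1\cdots D_kA_k$ is flat.
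\end{lemma}

\begin{proof}
Replacing $D_l$ by $D_l-\E D_l$ changes $W$ by a bounded matrix of Frobenius norm $o(\sqrt n)$. So we may suppose $\E D_l=0$. We argue by induction on $k$, the case $k=0$ being the hypothesis. Put $W^{s,t}=A_sD_{s+1}\cdots D_tA_t$. By the induction hypothesis, it is flat whenever $0\le t-s<k$. Let $J_l$ be the Jacobian matrix of $d_l$, so that $\|J_l\|\le C$. By the product rule,
\begin{equation}
\label{grad}
\nabla W^{0,t}_{ij}=\sum_{l=1}^tJ_l^\top\big(W^{0,l-1}_{ih}\,W^{l,t}_{hj}\big)_{1\le h\le n}.
\end{equation}

We first bound the fluctuations. Write $B^{\circ2}=B\circ B$. From (\ref{grad}),
\[
\|\nabla W_{ij}\|^2\le C\sum_{l=1}^k\big[(W^{0,l-1})^{\circ2}(W^{l,k})^{\circ2}\big]_{ij}.
\]
The row and column sums of $B^{\circ2}$ are at most $\|B\|^2$, so $\|B^{\circ2}\|\le\|B\|^2$. Then (\ref{poinc}) gives
\[
\sum_{i,j}\E(W_{ij}-\E W_{ij})^4\le C\sum_{l=1}^k\E\big\|(W^{0,l-1})^{\circ2}\big\|_F^2=C\sum_{l=1}^k\sum_{i,j}\E(W^{0,l-1}_{ij})^4=o(n).
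\]

We now bound the mean. Since $\E D_k=0$, the $(i,j)$ entry of $\E[W^{0,k-1}D_k]$ is the covariance of $W^{0,k-1}_{ij}$ with the $j$th coordinate of $d_k$. By (\ref{cov}) and (\ref{grad}),
\[
\E W=\sum_{l=1}^{k-1}\int_0^1\E\Big[W^{0,l-1}\Big(W^{l,k-1}\circ\big(J_l(g)J_k(g_\theta)^\top\big)\Big)\Big]A_k\,d\theta .
\]
The matrix $W^{l,k-1}$ is flat and the other factors are bounded, uniformly in $\theta$. By (\ref{had}), $\|\E W\|_F=o(\sqrt n)$. So $\E W$ is flat, and so is $W$.
\end{proof}

We apply this lemma to an auxiliary iteration. It is of the divergence-free message passing type \citep{MP,RSF}. The use of such iterations to study M-estimators goes back to \citet{DM}. Put
\[
\alpha=\frac1{\kappa(1-\kappa)},\qquad N=\alpha(\kappa I-H).
\]
Under (A2) and (A3), the symmetric matrix $N$ is flat. From $H^2=H$ we get
\begin{equation}
\label{N2}
N^2=\alpha I+\alpha'N,\qquad \alpha'=\alpha(2\kappa-1).
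\end{equation}
Let $G,Z$ be independent $\mathcal N(0,1)$ variables and let $\sigma>0$. Let $f:\R^2\to\R$ be of class $C^2$, with bounded first and second derivatives, and such that
\begin{equation}
\label{fcond}
\E f(\sigma Z,G)=0,\qquad \E\,\partial_1f(\sigma Z,G)=0,\qquad \alpha\,\E f(\sigma Z,G)^2=\sigma^2 .
\end{equation}
For $g\sim\mathcal N(0,I_n)$, define vectors of $\R^n$ by
\[
f^0=\alpha^{-1/2}\sigma g,\qquad z^t=Nf^{t-1},\qquad f^t=f(z^t,g)\qquad(t\ge1).
\]
For fixed $t$, they are Lipschitz functions of $g$, with constants independent of $n$.

Their scalar counterparts are $F_0=\alpha^{-1/2}\sigma G$ and $F_t=f(Z_t,G)$. Here $(Z_t)_{t\ge1}$ is the centered Gaussian sequence, independent of $G$, defined recursively by
\begin{equation}
\label{SE}
\E[Z_{s+1}Z_{t+1}]=\alpha\,\E[F_sF_t]\qquad(s,t\ge0).
\end{equation}
By (\ref{fcond}), $\E Z_t^2=\sigma^2$ for all $t$.

We say that numbers $x_{n,i}$ tend to zero \emph{for most $i$} if $n^{-1}\sum_i\min(1,|x_{n,i}|)\to0$. Convergence in law for most $i$ refers to the bounded Lipschitz distance $d_{BL}$. For this it suffices that the characteristic functions converge at each point for most $i$, as one sees by Gaussian smoothing, Fourier inversion and dominated convergence.

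\begin{proposition}
\label{P:SE}
Under (A2) and (A3), for every fixed $t\ge1$:

\noindent (i) $|\E z^t|_2\to0$, $|\E f^t|_2\to0$, and $(g_i,z_i^1,\dots,z_i^t)$ converges in law to $(G,Z_1,\dots,Z_t)$ for most $i$.

\noindent (ii) If $A$ is a deterministic flat matrix with $AH=A$, then the distance $d_{BL}$ between the law of $[A(f^t-\E f^t)]_i$ and $\mathcal N\big(0,(AA^\top)_{ii}\,\sigma^2/\alpha\big)$ tends to zero for most $i$.
\end{proposition}

\begin{proof}
We prove by induction a statement on two correlated copies of the iteration.

\smallskip
\noindent $(\mathcal H_t)$: We have $|\E z^s|_2\to0$ for $1\le s\le t$. For every $\theta\in[0,1]$, the vector
\[
\xi_i=\big(g_i,z_i^1(g),\dots,z_i^t(g);\ g_{\theta,i},z_i^1(g_\theta),\dots,z_i^t(g_\theta)\big)
\]
converges in law for most $i$ to a Gaussian vector $\xi$ not depending on $i$. Each half of $\xi$ is distributed as $(G,Z_1,\dots,Z_t)$.

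\smallskip
Statement $(\mathcal H_0)$ is clear. Suppose $(\mathcal H_t)$, and let $0\le s,s'\le t$.

\emph{Step 1: moments.} By (\ref{poinc}), every moment of $z_i^s-\E z_i^s$ is bounded uniformly in $i$ and $n$. Replacing $z^s$ by $z^s-\E z^s$ does not alter the limit laws, and it changes $f^s$ by $o(1)$ in the norm $|\cdot|_2$. By uniform integrability and (\ref{fcond}),
\begin{equation}
\label{moments}
|\E f^s|_2\to0,\qquad n^{-1}\tr\Cov(f^s,f^{s'})\to\E[F_sF_{s'}] .
\end{equation}
In particular $|\E z^{t+1}|_2=|N\E f^t|_2\to0$.

\emph{Step 2: products of Jacobian matrices.} Fix $\theta$. Let $\mathcal D$ be the algebra of matrices $D=\diag(\varphi(\xi_i))_{i\le n}$, with $\varphi$ bounded, Lipschitz and independent of $n$. Put $\bar D=\E\varphi(\xi)$, and call $D$ \emph{centered} if $\bar D=0$. By $(\mathcal H_t)$, centered elements satisfy the hypothesis of Lemma \ref{L:flat}, as functions of $(g,g')$. A \emph{reduced word} is a product of one of the forms
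\[
D_1ND_2\cdots ND_l,\qquad D_1N\cdots D_lN,\qquad ND_1\cdots ND_l,
\]
where $l\ge1$ and $D_1,\dots,D_l$ are centered.

For $s\ge1$, the Jacobian matrix of $f^s$ satisfies
\[
\nabla f^s=\diag\big(\partial_2f(z^s,g)\big)+\diag\big(\partial_1f(z^s,g)\big)\,N\,\nabla f^{s-1}.
\]
The second diagonal matrix is centered, by (\ref{fcond}). Hence $\nabla f^s(g)$ is a finite sum of terms $UB$, where $B\in\mathcal D$ and $U=D_1N\cdots D_kN$ with $k\ge0$ and centered $D_1,\dots,D_k$. The same is true of $\nabla f^{s'}(g_\theta)$. By Lemma \ref{L:flat},
\begin{equation}
\label{Jflat}
\nabla z^{s+1}=N\nabla f^s\ \text{ is flat.}
\end{equation}

Let $U,U'$ be two such products, of lengths $k,k'$, and let $B\in\mathcal D$. We claim that $UBU'^\top$ is a linear combination of $I$ and of reduced words, with deterministic coefficients independent of $n$. Indeed, $U(B-\bar BI)U'^\top$ is a reduced word, so it remains to consider $UU'^\top$. If $k=0$ or $k'=0$, this is $I$ or a reduced word. Otherwise write $U=U_1DN$ and $U'=U_1'D'N$. By (\ref{N2}),
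\[
UU'^\top=\alpha\,U_1(DD')U_1'^\top+\alpha'\,U_1DND'U_1'^\top .
\]
The last product is a reduced word, and the first one is handled by induction on $k+k'$. This proves the claim. Consequently,
\begin{equation}
\label{JJ}
\nabla f^s(g)\,\nabla f^{s'}(g_\theta)^\top=\eta_{ss'}(\theta)I+R ,
\end{equation}
where $\eta_{ss'}(\theta)$ is a number independent of $n$ and $R$ is a linear combination of reduced words.

By Lemma \ref{L:flat}, a reduced word is either flat or a single centered element. So $n^{-1}\E\tr R\to0$. Thus $\eta_{ss'}$ is the pointwise limit of the normalized expected traces in (\ref{JJ}), and it is bounded and measurable. By (\ref{cov}), (\ref{moments}) and dominated convergence,
\begin{equation}
\label{inteta}
\int_0^1\eta_{ss'}(\theta)\,d\theta=\E[F_sF_{s'}].
\end{equation}

\emph{Step 3: proof of (ii).} Let $A$ be deterministic and flat, and suppose that $AN$ is the sum of a flat matrix and a constant multiple of $I$. This is true for $A=N$, by (\ref{N2}). It is also true if $AH=A$, since then $AN=-A/\kappa$. We check that $AWA^\top$ is flat for each reduced word $W$. For the first form this is Lemma \ref{L:flat}. For the second form, write
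\[
AWA^\top=AD_1N\cdots D_l\,(NA^\top).
\]
The flat part of $NA^\top$ is covered by the lemma. Its scalar part gives a flat matrix multiplied by $D_l$. The third form follows by transposition.

Hence $ARA^\top$ is flat. By (\ref{JJ}) and (\ref{had}), for every $\theta$,
\begin{equation}
\label{Gamma}
\frac1n\sum_{i=1}^n\E\Big|\nabla(Af^s)_i(g)^\top\,\nabla(Af^{s'})_i(g_\theta)-\eta_{ss'}(\theta)(AA^\top)_{ii}\Big|\to0 .
\end{equation}
The terms are uniformly bounded, so (\ref{Gamma}) can be integrated in $\theta$. Lemma \ref{L:stein} and (\ref{inteta}), with $s=s'=t$, give (ii).

\emph{Step 4: proof of $(\mathcal H_{t+1})$.} Fix the correlation $\theta_0$ of the two copies. Put $h=(g,g')\in\R^{2n}$, $L_1h=g$ and $L_2h=g_{\theta_0}$. Each component of the new vector $\xi_i$ has the form $\zeta(L_kh)$, where $\zeta$ is one of the functions $g_i,z_i^1,\dots,z_i^{t+1}$. Take two components. The scalar product of their gradients with respect to $h$, evaluated at $h$ and at $h_\theta$, is
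\[
\varrho\,\nabla\zeta(L_kh)^\top\nabla\zeta'(L_{k'}h_\theta),\qquad\text{where }L_kL_{k'}^\top=\varrho I,\quad\varrho\in\{1,\theta_0\}.
\]
The pair $(L_kh,L_{k'}h_\theta)$ is distributed as $(g,g_{\varrho\theta})$. Up to an error tending to zero in $L^1$ on average over $i$, this scalar product is therefore equal to:
\begin{itemize}
\item $\varrho\,\alpha\,\eta_{ss'}(\varrho\theta)$ if $\zeta=z_i^{s+1}$ and $\zeta'=z_i^{s'+1}$, by (\ref{Gamma}) with $A=N$ and by (\ref{N2});
\item $0$ if exactly one of $\zeta,\zeta'$ is $g_i$, because the product then involves a diagonal entry of the flat matrix (\ref{Jflat});
\item $\varrho$ if $\zeta=\zeta'=g_i$.
\end{itemize}
These values are deterministic and do not depend on $i$. The means tend to zero for most $i$, by Step 1. Applying Lemma \ref{L:stein} to each linear combination of the components gives a centered Gaussian limit. By (\ref{inteta}), each half of this limit has the covariance (\ref{SE}) and its $Z$ components are independent of $G$. This proves $(\mathcal H_{t+1})$, and (i) follows.
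\end{proof}

The last auxiliary result expresses the uniform convexity of the loss.

\begin{lemma}
\label{L:stab}
For every $B>0$ there is a function $\omega_B$, independent of $n$ and tending to zero at zero, with the following property. If $x,y\in\R^n$, $|y|_q\le B$ and $\langle x-y,\psi(x)-\psi(y)\rangle\le\delta|x-y|_q$, then $|x-y|_q\le\omega_B(\delta)$.
\end{lemma}

\begin{proof}
Since $\psi'(s)\ge c|s|^{q-2}$, we have $(s-s')(\psi(s)-\psi(s'))\ge c(s-s')^2(|s|+|s'|)^{q-2}$. Let $d=|x-y|_q$. For $q\ge2$ we obtain $cd^{q-1}\le\delta$. For $q<2$, H\"older's inequality gives
\[
\langle x-y,\psi(x)-\psi(y)\rangle\ge c\,d^2(|x|_q+|y|_q)^{q-2},
\]
so $cd(d+2B)^{q-2}\le\delta$. In both cases the left-hand side increases continuously from $0$ to $\infty$ with $d$.
\end{proof}

\subsection{Proofs of Section \ref{S:main}}

\begin{proof}[\textbf{Proof of Lemma \ref{L:system}}]
We adapt the variational argument of \citet{BK23}. In the space $L^{\max(q,2)}$ of functions of $(\eps,Z)$, we minimize $\E\rho(\eps-M)$ under the convex constraint
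\[
\mathcal C(M):=(1-\kappa)^{1/2}\sd(M)+\E[MZ]\le0 .
\]
The constraint implies $\sd(M)\le C\|M\|_{L^q}$, so the feasible sublevel sets are bounded. The space is reflexive and the objective is continuous and strictly convex. Hence there is a unique minimizer $M$. Since $\mathcal C(-Z)<0$, there is a Lagrange multiplier $\lambda\ge0$, with $\lambda\,\mathcal C(M)=0$.

The minimizer is not a constant $x$. Otherwise $x+s\{\mathrm{sign}(\eps-x)-LZ\}$ would be feasible for $s>0$ and $L$ large, and the derivative of the objective at $s=0$ would be $-\E|\psi(\eps-x)|<0$. So $\mathcal C$ is differentiable at $M$. With $a=\E M$ and $\sigma=(1-\kappa)^{-1/2}\sd(M)>0$, the first order condition is
\[
\psi(\eps-M)=\lambda\,\{(M-a)/\sigma+Z\}.
\]
If $\lambda=0$ then $M=\eps$, which is not feasible. So $\lambda>0$ and $\mathcal C(M)=0$, that is, $\E[MZ]=-(1-\kappa)\sigma$. Put $b=\sigma/\lambda$. Then $(\eps-M)+b\psi(\eps-M)=S$, and therefore
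\begin{equation}
\label{KKT}
\Psi_b(S)=b\psi(\eps-M)=M-a+\sigma Z .
\end{equation}
It follows that $\E\Psi_b(S)=0$, $\E[Z\Psi_b(S)]=\kappa\sigma$ and $\E\Psi_b(S)^2=\kappa\sigma^2$. Gaussian integration by parts gives $\E[Z\Psi_b(S)]=\sigma\E\Psi_b'(S)$, and (\ref{system}) is proved.

Conversely, take any solution of (\ref{system}) and put $M=a-\sigma Z+\Psi_b(S)$. This variable belongs to $L^{\max(q,2)}$, has mean $a$ and variance $(1-\kappa)\sigma^2$, and satisfies $\mathcal C(M)=0$ and (\ref{KKT}). So it is the minimizer. The minimizer determines $a$ and $\sigma$, and then $b$ by (\ref{KKT}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:law}}]
We may write $\eps_i=e(g_i)$ and $\eps=e(G)$, where $e$ is the quantile function of $\eps$ composed with $\Phi$. We construct $m\in V$ and $w\in V^\perp$ such that $w$ is close to $\psi(\eps^{(n)}-m)$. Fix $\delta\in(0,1)$.

\emph{Step 1: choice of $f$ and $t$.} Let
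\[
f_*(z,x)=\Psi_b(e(x)-a+z)-\kappa z .
\]
Under the law of $(\sigma Z,G)$, this function belongs to $L^q\cap L^{q'}$, by the bound on $\Psi_b$. It satisfies (\ref{fcond}), by (\ref{system}). Moreover, $\Psi_b'(S)$ has mean $\kappa$ and lies in $(0,1)$ almost surely. Hence
\[
\alpha\,\E(\partial_1f_*)^2=\alpha\Var\Psi_b'(S)<1 .
\]
By truncation and mollification, there are smooth compactly supported functions converging to $f_*$ in $L^q\cap L^{q'}$, whose first partial derivatives converge to $\partial_1f_*$ in $L^2$. We subtract from each a small affine function of $z$, and multiply by a constant close to one, in order to restore (\ref{fcond}). This gives functions $f$ to which Proposition \ref{P:SE} applies, arbitrarily close to $f_*$ in $L^q\cap L^{q'}$, and with $\vartheta:=\alpha\,\E(\partial_1f)^2<1$.

For such an $f$, expand $f(\sigma\,\cdot,G)$ in Hermite polynomials and use $1-x^k\le k(1-x)$ on $[-1,1]$. With (\ref{SE}), we obtain
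\[
\E(Z_{t+2}-Z_{t+1})^2=\alpha\,\E\big(f(Z_{t+1},G)-f(Z_t,G)\big)^2\le\vartheta\,\E(Z_{t+1}-Z_t)^2 .
\]
So the Gaussian variable $Z_{t+1}-Z_t$ tends to zero in every $L^k$ as $t\to\infty$. Put
\[
M'=a+F_t-(1-\kappa)Z_{t+1},\qquad W'=(F_t+\kappa Z_{t+1})/b .
\]
If we realize $\sigma Z$ as $Z_t$, then (\ref{KKT}) reads
\[
M=a+f_*(Z_t,G)-(1-\kappa)Z_t,\qquad \psi(\eps-M)=\big(f_*(Z_t,G)+\kappa Z_t\big)/b .
\]
The map $\psi$ is continuous from $L^q$ to $L^{q'}$. We can therefore fix $f$, and then $t$, such that
\begin{equation}
\label{close}
\|M'-M\|_{L^q}\le\delta,\qquad \|W'-\psi(\eps-M')\|_{L^{q'}}\le\delta .
\end{equation}

\emph{Step 2: the comparison vectors.} Let $y=f^t-\E f^t$, so that $Ny=z^{t+1}-\E z^{t+1}$. Define
\begin{equation}
\label{mw}
m=a\one+y-(1-\kappa)Ny=a\one+\frac{Hy}{\kappa},\qquad
w=\frac{y+\kappa Ny}{b}=\frac{(I-H)y}{(1-\kappa)b}.
\end{equation}
Since $\one\in V$, we have exactly $m\in V$ and $w\in V^\perp$.

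Let $\varphi$ be bounded and Lipschitz. The average $n^{-1}\sum_i\varphi(g_i,m_i,w_i)$ has variance $O(1/n)$, by (\ref{poinc}). Its mean tends to $\E\varphi(G,M',W')$, by Proposition \ref{P:SE}(i). The monotone function $e$ is continuous almost everywhere. Hence the empirical law of $(\eps_i,m_i,w_i)$ converges weakly, in probability, to the law of $(\eps,M',W')$.

Because $y$ has been centered, (\ref{poinc}) bounds every moment of $m_i$ and $w_i$, uniformly in $i$ and $n$. The convergence therefore extends to continuous test functions bounded by $C(1+|\eps_i|^q+|m_i|^k+|w_i|^k)$, for any $k$. By (\ref{close}), with probability tending to one,
\[
|w-\psi(\eps^{(n)}-m)|_{q'}\le2\delta,\qquad |\eps^{(n)}-m|_q\le B:=\|\eps-M\|_{L^q}+2 ,
\]
and the empirical law of $(\eps_i,m_i)$ is within $2\delta$ of the law of $(\eps,M)$ in $\mathcal W_q$.

\emph{Step 3: comparison with the estimator.} The estimating equations say that $\psi(\eps^{(n)}-\widetilde m)\in V^\perp$. Since $m-\widetilde m\in V$ and $w\in V^\perp$,
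\[
\big\langle m-\widetilde m,\ \psi(\eps^{(n)}-\widetilde m)-\psi(\eps^{(n)}-m)\big\rangle
=\big\langle m-\widetilde m,\ w-\psi(\eps^{(n)}-m)\big\rangle .
\]
With probability tending to one, the right-hand side is at most $2\delta|m-\widetilde m|_q$. Lemma \ref{L:stab} gives
\begin{equation}
\label{final}
\PP\big[\,|\widetilde m-m|_q\le\omega_B(2\delta)\,\big]\to1 .
\end{equation}
So the distance in (\ref{law}) is at most $2\delta+\omega_B(2\delta)$, with probability tending to one. Since $B$ does not depend on $\delta$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:converse}}]
Sufficiency is Theorem \ref{T:law}. Conversely, in the stated case we have $\widetilde m=H\eps^{(n)}$. The solution of (\ref{system}) is given by $\Psi_b(x)=\kappa x$, $a=0$ and $\sigma^2=\kappa/(1-\kappa)$. Hence $M-\kappa\eps\sim\mathcal N(0,\kappa(1-\kappa))$.

Let $x=(H-\kappa I)\eps^{(n)}$. By (\ref{law}), its empirical law converges in probability to this normal law. The eighth moments of the $x_i$ are uniformly bounded, so $n^{-1}\sum_i\E x_i^4\to3\kappa^2(1-\kappa)^2$. On the other hand, the fourth cumulant of $\eps$ is $6$. With $s_i=\sum_j(H-\kappa I)_{ij}^2$, we have
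\[
\frac1n\sum_i\E x_i^4=\frac3n\sum_is_i^2+\frac6n\sum_{i,j}(H-\kappa I)_{ij}^4 .
\]
Also $n^{-1}\sum_is_i=n^{-1}\tr(H-\kappa I)^2\to\kappa(1-\kappa)$. By Jensen's inequality, the first term on the right is at least $3\kappa^2(1-\kappa)^2+o(1)$. The second term must therefore tend to zero, which is (\ref{A3bis}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T:clt}}]
Fix $\delta$ and take $m$ from (\ref{mw}). Since $\widetilde m-m\in V$, assumption (A5) and relation (\ref{final}) give, with probability tending to one,
\begin{equation}
\label{l2}
|\widetilde m-m|_2\le C\omega_B(2\delta),
\end{equation}
where $C$ does not depend on $\delta$.

\emph{(i)} Let $A$ be the $n\times n$ matrix whose first $J$ rows are the $v(u_j)^\top$ and whose other rows are zero. By (A4) and orthonormality, $\|A\|^2\le C_0/c_0$. Moreover,
\[
\sum_{j,i}A_{ji}^4\le\sum_j\|v(u_j)\|_\infty^2=o(n),
\]
so $A$ is flat. Its rows belong to $V$, hence $AH=A$. The first coordinates of the $u_j$ vanish, hence $A\one=0$. Thus $Am=Ay/\kappa$.

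We have $\sigma^2/(\alpha\kappa^2)=\nu^2$, and Proposition \ref{P:SE}(ii) gives
\[
\frac1n\sum_{j\le J}d_{BL}\big(\mathrm{Law}((Am)_j),\,\mathcal N(0,\nu^2)\big)\to0 .
\]
On the other hand, $T_n(u_j)=(A\widetilde m)_j$. By (\ref{l2}),
\[
\limsup_n\frac1n\sum_{j\le J}\E\min\big(1,|T_n(u_j)-(Am)_j|\big)\le C\omega_B(2\delta).
\]
Letting $\delta\to0$ proves the claim for $d_{BL}$. The Kolmogorov distance to $\mathcal N(0,\nu^2)$ is at most $Cd_{BL}^{1/2}$, and (i) follows.

\emph{(ii)} We have $|m|_2^2\to\E M'^2$ in probability. Since $M'$ can be chosen arbitrarily close to $M$ in $L^q\cap L^{q'}\subset L^2$, the first claim follows from (\ref{l2}).

For the second claim, put $L=(X^\top X)^{-1}X^\top$, so that $\widetilde\beta_n-\beta^0=L\widetilde m$ and $\|L\|\le(c_0n)^{-1/2}$. Then $\|L(\widetilde m-m)\|\le c_0^{-1/2}|\widetilde m-m|_2$. For $k\ge2$, the coordinate $(Lm)_k=(Ly)_k/\kappa$ is a centered function of $g$ with Lipschitz constant $O(n^{-1/2})$. By (\ref{poinc}), $\sum_{k\ge2}\E(Lm)_k^4=O(1/n)$. We conclude by (\ref{l2}), letting $\delta\to0$.
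\end{proof}

\subsection{Proofs of Section \ref{S:lasso}}

\begin{proof}[\textbf{Proof of Theorem \ref{T:oracle}}]
Because of the intercept, the least squares error on a slope has the form $\sum_i\ell_i(\eps_i-\E\eps)$, with $\|\ell\|^2\le1/(c_0n)$. By the Marcinkiewicz--Zygmund inequality, its absolute moment of order $2q$ is $O(n^{-q})$. Summing over the slopes gives
\[
\max_{j\ge2}\|\beta_j^{LS}-\beta_j^0\|=O_\PP\big(n^{-(q-1)/(2q)}\big).
\]
By (A6) and (\ref{tuning}), it follows that
\begin{equation}
\label{weights}
\PP\Big[\max_{j\in\cA\setminus\{1\}}\widehat\omega_j\le(K/2)^{-\gamma}\Big]\to1,\qquad
\min_{j\notin\cA}\lambda_n\widehat\omega_j\overset{\PP}{\longrightarrow}\infty .
\end{equation}

Among the vectors supported on $\cA$, let $\bar\beta$ minimize the unpenalized criterion and let $\check\beta$ minimize the penalized one. Denote their residual vectors by $\bar\eps$ and $\check\eps$. Theorems \ref{T:law} and \ref{T:clt} apply to $\bar\beta$. In particular $|\bar\eps|_q\le C$ with probability tending to one.

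The optimality conditions give $X_\cA^\top\psi(\bar\eps)=0$ and, on the first event in (\ref{weights}), $\|n^{-1}X_\cA^\top\psi(\check\eps)\|\le Cn^{1/2}\lambda_n$. By (A4) and (A5),
\[
\langle\check\eps-\bar\eps,\psi(\check\eps)-\psi(\bar\eps)\rangle\le Cn^{1/2}\lambda_n\|\check\beta-\bar\beta\|\le Cn^{1/2}\lambda_n|\check\eps-\bar\eps|_q .
\]
Lemma \ref{L:stab} and (\ref{tuning}) then give
\begin{equation}
\label{equiv}
|X(\check\beta-\bar\beta)|_q+|X(\check\beta-\bar\beta)|_2+\|\check\beta-\bar\beta\|\overset{\PP}{\longrightarrow}0 .
\end{equation}

Let $X_j$ be the columns of group $j$. By (A6),
\[
\max_{j\notin\cA}\|n^{-1}X_j^\top\psi(\check\eps)\|\le C|\psi(\check\eps)|_1\le C|\check\eps|_q^{q-1}=O_\PP(1).
\]
By (\ref{weights}), this is smaller than $\min_{j\notin\cA}\lambda_n\widehat\omega_j$ with probability tending to one. On this event $\check\beta$ satisfies the optimality conditions of the full problem, which is strictly convex. Hence $\PP[\widehat\beta_n=\check\beta]\to1$.

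By (\ref{equiv}), Theorem \ref{T:clt}(ii) and the lower bound $\|\beta_j^0\|\ge K$, no relevant group of $\check\beta$ vanishes, with probability tending to one. This proves (i). Finally, (\ref{equiv}) shows that (\ref{final}) and (\ref{l2}) hold for $X(\widehat\beta_n-\beta^0)$, up to a term $o_\PP(1)$. The proofs of Theorems \ref{T:law} and \ref{T:clt} then give (ii).
\end{proof}

\end{document}
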